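# The Price of Compressing Second-Order Pessimism into $k$ Moments: Twin Samples and Sign Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The betting-based confidence bound of Ryu, Kwon, Koppe and Jun (2025) yields variance-adaptive off-policy selection with unbounded importance weights, but it uses the whole sample. Their fast relaxations keep only a few empirical moments and come without a rate. We determine, up to universal constants, the best rate available to any function of the first $k$ moments. At failure probability $\delta$, the variance in the bound must be multiplied by
$$g=1+\frac{K}{\min\{k,\ln(e+K)\}},\qquad K=\frac{\delta^{-1/(k-1)}}{k^4},$$
and a parameter-free method attains this factor. Thus every fixed number of moments loses a power of $1/\delta$. To lose only a constant, $(1+o(1))\frac{\ln(1/\delta)}{4\ln\ln(1/\delta)}$ moments are necessary and sufficient, whatever the number of policies.

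## 1 Introduction

In off-policy selection, a learner receives a log $\{(x_t,a_t,r_t)\}_{t=1}^n$ of contexts, actions and rewards generated by a behavior policy $\pi_{\rm ref}$. It must choose a policy of high value $\mu(\pi)$ from a finite class $\Pi$. The importance-weighted rewards
$$\tilde r_t^\pi=\frac{\pi(a_t|x_t)}{\pi_{\rm ref}(a_t|x_t)}\,r_t$$
are nonnegative and have mean $\mu(\pi)$, but they can be heavy-tailed. A pessimistic learner therefore maximizes a lower confidence bound (LCB) on their mean.

Ryu et al. (2025) build such an LCB by betting. For nonnegative data with mean $\mu$ and variance $\sigma^2$, it is within order
$$\sigma\sqrt{F/n}+\mu F/n,\qquad F\asymp\ln(n/\delta),\tag{1.1}$$
of the mean with probability $1-2\delta$. It needs neither a bound on the data nor knowledge of $\sigma$. Maintaining it along a log, however, takes quadratic time in their implementations.

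They propose two cheaper substitutes: an empirical-Bernstein relaxation, which uses two empirical moments, and the lower-bound universal portfolio LBUP($r$), which uses $2r$. Moments are convenient because they can be updated online and added across logs, with no scale chosen in advance. Both substitutes are valid, but neither is shown to have a rate (see their Table 2 and Appendix B.4). We ask how far such relaxations can be improved.

| Moments kept | Example | Optimal loss $\sqrt g$ in the leading term |
|---|---|---|
| $2$ | empirical Bernstein | $\Theta(\delta^{-1/2})$ |
| $2r$, with $r$ fixed | LBUP($r$) | $\Theta_r(\delta^{-1/(4r-2)})$ |
| $\beta D/\ln D$, with $\beta<1/4$ | | $D^{1/(2\beta)-2+o(1)}$ |
| $\beta D/\ln D$, with $\beta>1/4$ | | $\Theta(1)$ |

*Table 1: The cost of keeping only moments, as $D=\ln(1/\delta)\to\infty$. Each entry is a lower bound for every method, including the example listed, and is attained by the method of Section 3.1.*

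**Contributions.** First, we prove a lower bound for all LCBs and selection rules that see only $k$ moments. They may be randomized and discontinuous, and they may read the moments to infinite precision. The proof constructs *twin samples*, which have exactly the same $k$ moments but point to different means.

Second, we match the lower bound for every $k$, every sample size and every confidence level (Theorems 3.1 and 4.1). A variant based on Gauss–Radau quadrature attains the same rate from $2k$ moments in time linear in $n$. Related work is discussed in Appendix A, and the proofs are in Appendices B–D.

**Notation.** The letters $c,C$ denote positive universal constants whose values may change. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants. For $y\in\mathbb R^n$, we write $M_k(y)=(\sum_t y_t^j)_{j=1}^k$.

## 2 Problem Setting

Let $Y_1,\dots,Y_n$ be i.i.d. and nonnegative. A *$k$-moment LCB at level $\alpha$* is a measurable function $T$ of $M_k(Y_{1:n})$ and independent randomness such that
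$$\mathbb P(T>\mathbb E Y_1)\le\alpha$$
for every distribution on $[0,\infty)$ with finite mean.

Let $\mathcal P(\mu,\sigma)$ be the set of distributions on $[0,\infty)$ with mean $\mu$ and variance at most $\sigma^2$. The *width* of $T$ is the least $w$ such that $\mathbb P(T<\mu-w)\le\delta$ throughout $\mathcal P(\mu,\sigma)$. We write $W_k$ for the infimum of the width over all $k$-moment LCBs at level $\alpha$. In this infimum, $T$ may depend on $\mu$, $\sigma$ and $\delta$.

We keep $\alpha$ and $\delta$ separate because selection needs validity for every policy, so that $\alpha=\delta/|\Pi|$, but needs tightness for only one. Throughout, $k\ge2$, $0<\alpha\le\delta\le1/8$, and
$$L=\ln\frac1\alpha,\qquad K=\frac{\delta^{-1/(k-1)}}{k^4},\qquad \lambda=\min\{k,\ln(e+K)\},\qquad g=1+\frac K\lambda .$$

## 3 Confidence Bounds from $k$ Moments

### 3.1 Betting Against the Least Favorable Sample

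A gambler who stakes a constant fraction $b$ against the candidate mean $\nu$ ends with log-wealth $\sum_t\ln(1-b+by_t/\nu)$. If only the moments are known, we credit the gambler with the smallest wealth consistent with them:
$$\hat\mu_k(y)=\sup\Big\{\nu>0:\ \max_{b\in[0,1/2]}\ \min_{\substack{y'\in[0,\infty)^n\\ M_k(y')=M_k(y)}}\ \sum_{t=1}^n\ln\Big(1-b+b\frac{y'_t}{\nu}\Big)>L\Big\},\tag{3.1}$$
with $\sup\emptyset=0$. The minimum is over a compact set and is lower semicontinuous in $M_k(y)$, so $\hat\mu_k$ is measurable.

Validity follows from Ming et al. (2026, Theorem 3.3): for independent nonnegative $E_t$ with means at most one,
$$\mathbb P\Big(\sup_{b\in[0,1]}\prod_{t=1}^n(1-b+bE_t)\ge1/\alpha\Big)\le\alpha.\tag{3.2}$$
Indeed, the true sample is feasible in (3.1) and wealth decreases in $\nu$. Hence $\hat\mu_k>\mu>0$ implies the event in (3.2) with $E_t=Y_t/\mu$. If $\mu=0$, then $\hat\mu_k=0$.

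### 3.2 Finite-Sample Guarantees and Their Limits

**Theorem 3.1 (Optimal width).** *For all $n\ge1$, $\mu>0$ and $\sigma\ge0$,*
$$W_k\ \asymp\ \min\Big\{\mu,\ \sigma\sqrt{\frac{gL}{n}}+\frac{\mu L}{n}\Big\}.$$
*The upper bound is attained by $\hat\mu_k$, which does not depend on $\mu$, $\sigma$ or $\delta$.*

For fixed $k$, the factor $g$ is of order $\delta^{-1/(k-1)}$. Consequently, no choice of prior and no sharper analysis can give LBUP($r$) the guarantee (1.1) at a fixed order $r$. The theorem also locates the point at which the guarantee returns.

**Corollary 3.2 (Number of moments).** *Fix a sufficiently large constant $A$. Let $k^\star$ be the least $k$ for which $W_k\le A(\sigma\sqrt{L/n}+\mu L/n)$ holds for all $n,\mu,\sigma$. As $\delta\to0$, uniformly over $\alpha\le\delta$,*
$$k^\star=(1+o(1))\,\frac{\ln(1/\delta)}{4\ln\ln(1/\delta)}.$$

This is asymptotically fewer than the order $\ln(1/\delta)$ block sums that median-of-means keeps.

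**On the form of $g$.** Informally, the moments can separate up to $k-2$ outliers from the rest of the sample. With $k-1$ outliers they can fail to do so, which explains the exponent. The most confusing outliers are spaced like Chebyshev nodes near an endpoint, at heights $B,4B,9B,\dots$. Such outliers have squares of order $k^4B^2$ but conceal a sum of squares of order only $B^2$, which explains $k^4$. Adding $s$ observations near $B$ raises the concealed amount to $sB^2$ and makes the sample less likely. The best choice is $s\asymp k/\lambda$.

**Implementation.** The minimization in (3.1) can be avoided by doubling the number of moments. The Gauss–Radau rule for the measure $\sum_t\delta_{y_t}$ has nodes $z_0=0$ and $z_1,\dots,z_k\ge0$, and weights $\omega_i\ge0$. It is obtained from $n$ and $M_{2k}(y)$ through an eigenvalue problem of size $k+1$. It integrates polynomials of degree at most $2k$ exactly, and it underestimates the integral of any $f$ with $f^{(2k+1)}\ge0$ on $[0,\infty)$ (Gautschi, 2004). If $y$ has at most $k$ distinct positive values, the rule is the sample itself.

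**Proposition 3.3 (Quadrature variant).** *Replace the minimum in (3.1) by $\sum_{i=0}^k\omega_i\ln(1-b+bz_i/\nu)$. The result is a $2k$-moment LCB that satisfies the upper bound stated in Theorem 3.1 for $k$.*

In exact arithmetic, the cost of updating and evaluating this LCB does not grow with $n$. If $L$ is replaced by $\ln(\sqrt{\pi(n+1)}/\alpha)$, both of our bounds lie below the pCRP$^\star$-LCB of Ryu et al. on every sample. They then inherit its time-uniform validity.

## 4 Off-Policy Selection

Assume that every policy is absolutely continuous with respect to $\pi_{\rm ref}$. Let $\pi^\star$ maximize $\mu(\pi)$ over $\Pi$, and put $\mu^\star=\mu(\pi^\star)$ and $V^\star=\mathrm{Var}(\tilde r_1^{\pi^\star})$. A *$k$-moment selection rule* is a possibly randomized function of the table $(M_k(\tilde r^\pi_{1:n}))_{\pi\in\Pi}$. It need not be pessimistic.

**Theorem 4.1 (Selection).** *Let $\alpha=\delta/|\Pi|$, so that $L=\ln(|\Pi|/\delta)$.*

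*(a) With probability at least $1-2\delta$, the maximizer $\hat\pi$ of $\hat\mu_k(\tilde r^\pi_{1:n})$ satisfies*
$$\mu^\star-\mu(\hat\pi)\lesssim\sqrt{\frac{gV^\star L}{n}}+\frac{\mu^\star L}{n}.$$

*(b) Suppose that $K\ge C$, $|\Pi|\ge1+1/\delta$ and $n\ge CgL$. For every $k$-moment selection rule there is a two-action instance with $0<V^\star\le(\mu^\star)^2$ on which, with probability greater than $\delta$,*
$$\mu^\star-\mu(\hat\pi)\gtrsim\mu^\star\sqrt{\frac{gL}{n}}\gtrsim\sqrt{\frac{gV^\star L}{n}}+\frac{\mu^\star L}{n}.$$

On the instances in (b), the selection method of Ryu et al. has regret of order at most $\mu^\star\sqrt{(L+\ln n)/n}$. The factor $\sqrt g$ is therefore caused by the compression. This factor depends on $\delta$ but not on $|\Pi|$. At constant confidence, two moments per policy already give the variance-adaptive rate.

## 5 Conclusion

We have found the best finite-variance guarantee that $k$ empirical moments can support, along with the leading constant in the number of moments needed to match betting. The results concern power sums and do not bound the memory of arbitrary streaming algorithms. Two questions remain. One is whether the optimal rate can be computed as cheaply as the quadrature variant without doubling $k$. The other is how much numerical precision the upper bound requires.

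## Appendix A. Related Work

We group earlier results by the kind of guarantee they give.

**Guarantees Without a Restriction to Moments.** Sub-Gaussian mean estimation under finite variance is studied by Catoni (2012) and Devroye et al. (2016). For off-policy problems, Waudby-Smith et al. (2022) give the one-sided betting construction. Gabbianelli et al. (2024), Sakhi et al. (2024) and Ryu et al. (2025) prove regret bounds with unbounded weights. The removal of the $\ln n$ penalty for independent data is due to Ming et al. (2026). See Zhu and Duchi (2026) for further fixed-sample tests.

**Validity from Finitely Many Moments.** Maurer and Pontil (2009) use two moments of bounded data. Ryu and Bhatt (2024) introduce LBUP for bounded data, and Ryu et al. (2025) extend it to nonnegative data. Sakhi et al. (2024) derive logarithmic smoothing as the limit of a family of empirical-moment bounds. These works analyze particular constructions. A 2026 preprint by Gupta on the approximation order of LBUP, cited in arXiv:2612.38058, is known to us only by its title.

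**Lower Bounds.** The closest result we know is Catoni's (2012, Proposition 6.2), which shows that Chebyshev's inequality is essentially tight for the empirical mean. Our case $k=2$ also rests on a single rare outlier. We know of no earlier determination of the optimal width over all functions of $k$ sample moments. Wu and Yang (2019) use Chebyshev polynomials to match the moments of two priors. Here the matched objects are samples, so all weights must be integers.

**Classical Tools.** Multiplying by a polynomial with prescribed sign changes, and representing boundary moment vectors by $\pm1$-valued functions, are standard devices for the Markov moment problem (Krein and Nudelman, 1977). The count of $k-1$ outliers was suggested by the order barrier of Nørsett and Wolfbrandt (1977), which the proofs do not use.

## Appendix B. Deferred Proofs for the Lower Bound

### B.1 Proof of Theorem 3.1 (Lower Bound)

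The main step is the following proposition, proved in Appendix B.2.

**Proposition B.1.** *There is a universal $K_0$ with the following property. Suppose that $K\ge K_0$, $n\ge L$ and $0<\sigma\sqrt{gL/n}\le c\mu$. Then there are finitely supported distributions $P\in\mathcal P(\mu,\sigma)$ and $Q$ on $[0,\infty)$, and a vector $z\in\mathbb R^k$, such that*
$$P^n(M_k=z)\ge3\delta,\qquad Q^n(M_k=z)\ge2\alpha,\qquad \mu-\mu_Q\gtrsim\sigma\sqrt{gL/n},$$
*where $\mu_Q$ is the mean of $Q$.*

We also use the standard two-point argument. Let $P\in\mathcal P(\mu,\sigma)$, and suppose that $T$ has width less than $\mu-\mu_Q$. The event $\{T>\mu_Q\}$ then has probability at least $7/8$ under $P$ and at most $\alpha$ under $Q$. Data processing gives $n\,\mathrm{KL}(P\|Q)\ge\frac78L-\ln2>L/2$. Therefore
$$n\,\mathrm{KL}(P\|Q)\le L/2\quad\Longrightarrow\quad W_k\ge\mu-\mu_Q.\tag{B.1}$$

Take $P$ to be the point mass at $\mu$, and let $Q$ put mass $e^{-L/(4n)}$ at $\mu$ and the rest at $0$. Then (B.1) gives $W_k\gtrsim\mu\min\{1,L/n\}$. This settles the case $n<L$ and supplies the term $\mu L/n$.

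Now let $n\ge L$. Since $W_k$ is nondecreasing in $\sigma$, it remains to prove $W_k\gtrsim\sigma\sqrt{gL/n}$ when $0<\sigma\sqrt{gL/n}\le c\mu$.

**Case 1: $K<K_0$.** Here $g\asymp1$. Put $p=L/(4n)$ and $Y=\mu+\sigma(Z-p)/\sqrt p\ge0$, where $Z$ is Bernoulli($p$) under $P$ and Bernoulli($p/2$) under $Q$. Then $\mathrm{KL}(P\|Q)\le p\ln2$ and $\mu-\mu_Q=\sigma\sqrt p/2$, so (B.1) applies.

**Case 2: $K\ge K_0$.** Take $P,Q,z$ from Proposition B.1. On input $z$, validity under $Q$ forces $T\le\mu_Q$ with probability at least $1/2$. Under $P$, we thus have $T\le\mu_Q$ with probability at least $3\delta/2>\delta$. Hence $W_k\ge\mu-\mu_Q$. ∎

### B.2 Proof of Proposition B.1

We use the following deterministic construction, proved in Appendix B.3.

**Lemma B.2 (Twin samples).** *Let $m\ge k$ be an integer, $s\in[1,k]$, $J=m+2k$ and $n\ge2J$. There are $x,x'\in\mathbb R^n$ with $M_k(x)=M_k(x')$, and numbers $h,\Delta>0$ with $mh\le\Delta\asymp\sqrt{sm}$, such that:*

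1. *$x$ consists of $k-1$ "outer" entries, at most $s/4$ "inner" entries, and zeros.*
2. *$x'$ consists of $n-J$ copies of $-\Delta/(n-J)$, $m$ copies of $h$, $k$ outer entries, at most $s/4$ inner entries, and zeros.*
3. *Outer entries lie in $[0,k^2]$. Inner entries are at least $1$, and their product over both samples is at most $e^s$.*

By the definition of $K$,
$$L\ge\ln(1/\delta)=(k-1)(\ln K+4\ln k).\tag{B.2}$$
Set $s=k/\lambda$ and $m=\lfloor L/24\rfloor$. For $K_0$ large, (B.2) gives $m\ge k$ and $n\ge L\ge2J$, so the lemma applies. It also gives $sL\gtrsim k^2$. Hence $\Delta\ge8c_0k$ for a universal $c_0\le1/4$ that does not depend on $K_0$.

Assign each outer entry the *cap* $k^2$, and each inner entry a cap equal to its value. A cap is at least $1$ and at least the entry.

**The distribution behind $x$.** Give the at most $2k$ outer and inner entries of $x$ distinct labels. Let $X$ draw a labeled entry with cap $\bar x$ with probability $A/(nK\bar x^2)$, where $A=6e^8$, and let $X=0$ otherwise. Put $V=2Ak/K$, which is at most $k/4$ for $K_0\ge8A$. The total probability of the labels, $\mathbb EX$ and $\mathbb EX^2$ are each at most $V/n$.

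Let $j$ be the number of inner entries of $x$. If $j\ge1$, then $s\ge4$, so $\lambda=\ln(e+K)$. In all cases, therefore, $K^j\le e^k$. By Lemma B.4, $n$ draws of $X$ form a permutation of $x$ with probability at least
$$e^{-k/2}\Big(\frac{A}{2Kk^4}\Big)^{k-1}K^{-j}e^{-2s}\ \ge\ e^{-4k}(A/2)^{k-1}\delta\ \ge\ 3\delta .$$

**The distribution behind $x'$.** Label the $J$ nonnegative entries of $x'$. Let $X'$ draw an outer or inner entry with cap $\bar x$ with probability $c_0/(n\bar x)$, and each other labeled entry with probability $1/(4n)$. Otherwise let $X'=-\Delta/(n-J)$, which happens with probability at least $1-J/(4n)$. Then
$$n\,\mathbb EX'\le-\Delta+mh/4+2kc_0\le-\Delta/2 .$$
By Lemma B.4, $n$ draws of $X'$ form a permutation of $x'$ with probability at least $e^{-J/2}8^{-J}c_0^{2k}k^{-2k}e^{-s}$. The negative logarithm of this quantity is at most
$$3m+2(k-1)\ln k+Ck\le\frac L8+\frac L2+\frac L4\le L-\ln 2,$$
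by (B.2) and for $K_0$ large. The probability is thus at least $2\alpha$.

**Rescaling.** Put $\kappa=\sigma\sqrt{n/V}$. Let $P$ and $Q$ be the laws of $\mu+\kappa(X-\mathbb EX)$ and $\mu+\kappa(X'-\mathbb EX)$. A common affine map preserves equality of the first $k$ power sums, so the images of $x$ and $x'$ share a moment vector $z$.

The law $P$ has mean $\mu$ and variance at most $\sigma^2$. Moreover,
$$\mu-\mu_Q\ge\frac{\kappa\Delta}{2n}\asymp\sigma\sqrt{\frac{sLK}{kn}}\asymp\sigma\sqrt{\frac{gL}{n}} .$$
Both supports lie above $\mu-\kappa(k+2\Delta)/n\ge\mu-C\sigma\sqrt{gL/n}$, which is nonnegative when $c$ is small. ∎

### B.3 Proof of Lemma B.2 (Twin Samples)

Let $\mathcal F$ be the space of polynomials of degree at most $k$ that vanish at $0$. We need $\sum_tf(x_t)=\sum_tf(x'_t)$ for all $f\in\mathcal F$. We first find such an identity with real weights and then make the weights integers. Put
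$$n'=n-J,\qquad h=\tfrac1{40}\sqrt{s/m},\qquad \beta_0=mh/n'\le h .$$

**Step 1: real weights.** Consider the Chebyshev nodes $\xi_i=k^2\sin^2(i\pi/2k)$ for $0\le i\le k$. They satisfy $i^2\le\xi_i\le\pi^2i^2/4$. Their barycentric weights are $(-1)^i$, halved at the endpoints (Berrut and Trefethen, 2004). The Lagrange basis polynomials $E_i$ therefore satisfy, for $i\ge1$ and complex $|z|\le1/2$,
$$|E_i(z)|\le\frac{2|z|}{|z-\xi_i|}\prod_{j=1}^k\Big|1-\frac z{\xi_j}\Big|\le\frac5{i^2}.$$
Cauchy's estimate gives $|E_i''|\le160/i^2$ on $[-1/4,1/4]$.

Let $c_i=-n'E_i(-\beta_0)-mE_i(h)$. Since $E_i(0)=0$ and $n'\beta_0=mh$, the Taylor terms of order below two cancel. Hence $|c_i|\le160mh^2/i^2\le s/(8i^2)$. By interpolation,
$$n'f(-\beta_0)+mf(h)+\sum_{i=1}^kc_if(\xi_i)=0\qquad(f\in\mathcal F).\tag{B.3}$$

**Step 2: inner entries.** Set $\varepsilon_{k+1}=0$. For $i=k,\dots,1$, round $c_i+\varepsilon_{i+1}$ toward zero to an integer $d_i$, and let $\varepsilon_i\in(-1,1)$ be the remainder. Then $|d_i|+|\varepsilon_i|\le|c_i|+|\varepsilon_{i+1}|$, so
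$$\sum_{j\ge i}|d_j|\le\sum_{j\ge i}|c_j|\le\frac s{4i}.$$
In particular, $\sum_i|d_i|\le s/4$. Summation by parts gives $\sum_i|d_i|\ln i\le s/4$, and hence $\sum_i|d_i|\ln\xi_i\le s$.

Define the linear functionals
$$\Lambda_\beta(f)=-n'f(-\beta)-mf(h)-\sum_id_if(\xi_i).$$
Let $\mathcal K$ be the set of functionals $f\mapsto\int_0^{k^2}f'G$ on $\mathcal F$, over measurable $G$ with $|G|\le1$. This set is convex and compact, with support function $\int_0^{k^2}|f'|$. By (B.3), $\Lambda_{\beta_0}(f)=\sum_i(c_i-d_i)f(\xi_i)$. Thus $\Lambda_{\beta_0}\in\mathcal K$, with $G=\varepsilon_i$ on $(\xi_{i-1},\xi_i)$.

**Step 3: moving to the boundary.** Suppose that $\beta\ge\beta_0$ and $\Lambda_\beta\in\mathcal K$. Take $f'=H$ from Lemma B.3, with $\tau=k^2$ and $p=\lceil k/4\rceil$. Its degree is at most $k-1$, so
$$n'(\beta-\beta_0)\le\Lambda_\beta(f)-\Lambda_{\beta_0}(f)\le2\int_0^\infty\min\{1,(16/x)^4\}\,dx\le44.$$
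There is therefore a largest such $\beta$, which we call $\beta_*$. Put $\Delta=n'\beta_*$. Then $mh\le\Delta\le mh+44$, so $\Delta\asymp\sqrt{sm}$.

Fix a norm on $\mathcal F$. For each $\beta>\beta_*$, separation gives a unit vector $f_\beta$ with
$$\Lambda_\beta(f_\beta)>\int_0^{k^2}|f_\beta'|\ge\Lambda_{\beta_*}(f_\beta).$$
Thus $f_\beta(-\beta)<f_\beta(-\beta_*)$, and $f_\beta'$ is positive somewhere in $(-\beta,-\beta_*)$. A subsequential limit as $\beta\downarrow\beta_*$ yields $f_*\ne0$ with
$$f_*'(-\beta_*)\ge0,\qquad\Lambda_{\beta_*}(f_*)=\int_0^{k^2}|f_*'|.$$
The equality forces any $G$ representing $\Lambda_{\beta_*}$ to equal $\operatorname{sign}f_*'$ almost everywhere.

**Step 4: outer entries.** The function $\operatorname{sign}f_*'$ divides $[0,k^2]$ into at most $k$ maximal intervals of constant sign. Each interval contributes one term $+f(\cdot)$ and one term $-f(\cdot)$, evaluated at its endpoints, to $\int f'G$.

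If there are exactly $k$ intervals, then all roots of $f_*'$ lie in $(0,k^2)$. Since $f_*'(-\beta_*)\ge0$, the first interval then has positive sign, and its negative term is $-f(0)=0$. In every case, at most $k$ positive terms and $k-1$ negative terms remain.

We now have an identity with integer coefficients:
$$n'f(-\beta_*)+mf(h)+\sum_id_if(\xi_i)+\int_0^{k^2}f'G=0\qquad(f\in\mathcal F).$$
Place the arguments of the positive terms in $x'$ and those of the negative terms in $x$, with multiplicity. The nodes $\xi_i$ are the inner entries, and the interval endpoints are the outer entries. Since $m+k+s/4\le J$, padding with zeros gives the stated samples. ∎

### B.4 Technical Lemmas

**Lemma B.3 (A power of the Fejér kernel).** *For $\tau>0$ and an integer $p\ge1$, let*
$$H(x)=\prod_{i=1}^{p-1}\Big(1-\frac{x}{\tau\sin^2(i\pi/p)}\Big)^4 .$$
*Then $H\ge0$ everywhere, $H\ge1$ on $(-\infty,0]$, and $H(x)\le\min\{1,(\tau/(p^2x))^4\}$ on $(0,\tau]$. The reciprocals of its roots, with multiplicity, sum to $4(p^2-1)/(3\tau)$.*

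**Proof.** The first two claims are immediate. The product formula $\sin p\theta=2^{p-1}\prod_{i=0}^{p-1}\sin(\theta+i\pi/p)$ gives $H(\tau\sin^2\theta)=(\sin p\theta/(p\sin\theta))^8$. This implies the upper bound. Comparing the coefficients of $\theta^2$ gives the sum. ∎

**Lemma B.4.** *Suppose that each of $n$ independent draws yields label $i\in I$ with probability $\theta_i/n$, and no label otherwise. If $|I|\le n/2$ and $\sum_i\theta_i\le n/2$, then every label appears exactly once with probability at least $e^{-2\sum_i\theta_i}\prod_i(\theta_i/2)$.*

**Proof.** The probability equals $\frac{n!}{(n-|I|)!}\prod_i\frac{\theta_i}n\,\big(1-\sum_i\frac{\theta_i}n\big)^{n-|I|}$. The first factor is at least $(n/2)^{|I|}$, and $1-x\ge e^{-2x}$ on $[0,1/2]$. ∎

## Appendix C. Deferred Proofs for the Upper Bound

### C.1 Proof of Theorem 3.1 (Upper Bound)

For $u\in[-1/2,\infty)^n$, let $u_{(1)}\ge u_{(2)}\ge\cdots$ be its positive entries in decreasing order, followed by zeros. Define
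$$B=\max\Big\{1,\min_{1\le i\le k-1}\frac{u_{(k-i)}}{i^2}\Big\},\qquad \rho_B(x)=\begin{cases}x^2,&x\le B,\\ B^3/x,&x>B.\end{cases}$$
The theorem follows from two lemmas. The first is deterministic.

**Lemma C.1 (Comparison).** *If $u'\in[-1/2,\infty)^n$ and $M_k(u')=M_k(u)$, then*
$$\sum_t\ln(1+u'_t)\ge\sum_tu_t\mathbf 1\{u_t\le1\}-C\Big(B^2+\sum_t\rho_B(u_t)\Big).\tag{C.1}$$

**Lemma C.2.** *There is a universal $\eta>0$ with the following property. If the $u_t\ge-1/2$ are i.i.d. with mean zero and $n\mathbb Eu_1^2\le\eta L/g$, then the right side of (C.1) is at least $-C_1L$ with probability at least $1-\delta$, where $C_1$ is universal.*

Let $1/v=2\mu+\sigma\sqrt{gn/(\eta L)}$ and $u_t=v(Y_t-\mu)$. By the two lemmas, with probability at least $1-\delta$, every $y'$ feasible in (3.1) satisfies
$$\sum_t\ln\big(1+v(y'_t-\mu)\big)\ge-C_1L.$$

Put $w=(C_1+2)L/(nv)\asymp\sigma\sqrt{gL/n}+\mu L/n$. Since $\hat\mu_k\ge0$, we may assume $w<\mu$. Take $\nu=\mu-w$ and $b=v\nu/(1-vw)\le v\mu\le1/2$. Then
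$$1-b+b\frac{y'_t}\nu=\frac{1+v(y'_t-\mu)}{1-vw}.$$
The log-wealth of every feasible $y'$ is therefore at least $nvw-C_1L=2L$. Hence $\hat\mu_k\ge\mu-w$. ∎

### C.2 Proof of Lemma C.1 (Comparison)

Let $\ell$ be the largest $i\le k-1$ with $u_{(k-i)}\le Bi^2$, and put $\tau=B\ell^2\ge1$. Let $N(x)$ and $N'(x)$ count the entries of $u$ and $u'$ that exceed $x$, and put $G=N'-N$. The function $G$ is right-continuous, integer-valued and eventually zero. Its increase over $(a,a']$ is at most the number of entries of $u$ in that interval. Equality of moments gives
$$\int_{-1/2}^\infty\psi'G=0\quad\text{for every polynomial $\psi$ of degree at most $k$.}\tag{C.2}$$

We have $N(\tau)\le k-1-\ell$. Maximality of $\ell$ gives $N(Bi^2)\ge k-i$ for $\ell<i\le k-1$. Subtracting,
$$\text{if $(\tau,a]$ contains at least $j\ge1$ entries of $u$, then } a>B(\ell+j)^2.\tag{C.3}$$

**Step 1: sign changes.** Let $a_1$ be the first point of $[\tau,\infty)$ where $G<0$, let $a_2$ be the next point where $G>0$, and continue alternately. This gives $a_1<\dots<a_d$, possibly with $d=0$.

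Each passage from negative to positive uses at least two entries of $u$. A final return from negative to zero uses at least one. Therefore
$$d\le N(\tau),\qquad\text{and}\qquad d\le N(\tau)-2\ \text{ if } G(\tau)\le-3.\tag{C.4}$$
Also, $(\tau,a_i]$ contains at least $i-1$ entries of $u$, so $a_i\ge Bi^2$ by (C.3).

Take $H$ from Lemma B.3 with $p=\max\{1,\lfloor(\ell+1)/4\rfloor\}$. Then $\ell/6\le p\le\ell$ and $\deg H\le\max\{\ell-3,0\}$. Put
$$R(x)=H(x)\prod_{i=1}^d(1-x/a_i).$$
By construction, $RG\ge0$ on $[\tau,\infty)$. The roots of $R$ are positive, and their reciprocals sum to at most $3/B$. Consequently,
$$\begin{aligned}\max\{0,1-3x/B\}\le R(x)&\le\min\{1,(36B/x)^4\}&&\text{on }(0,\tau],\\ 1\le R(x)&\le1+C|x|&&\text{on }[-1/2,0].\end{aligned}\tag{C.5}$$

**Step 2: a polynomial score.** We define $\psi$ with $\psi(0)=0$ in two cases.

*Case 1: $\ell\le2$ and $G(\tau)\ge-2$.* Here $\deg R\le k-2$. Set $\psi'(x)=(1-2x)R(x)$.

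*Case 2: otherwise.* Here (C.4) gives $\deg R\le k-4$. Let $\omega(x)=(2x-1)(1-x/\tau)R(x)$, which is nonnegative on $[1/2,\tau]$. Set
$$a=\frac{\int_{1/2}^\tau x\,\omega(x)\,dx}{\int_{1/2}^\tau\omega(x)\,dx}\in(1/2,\tau),\qquad\psi'(x)=(x/a-1)\,\omega(x).$$
Then $\psi$ decreases on $[1/2,a]$, increases on $[a,\tau]$, and satisfies $\psi(\tau)=\psi(1/2)$.

In both cases, $\deg\psi\le k$ and $\psi'G\le0$ on $[\tau,\infty)$. By (C.2), $\int_{-1/2}^\tau\psi'G\ge0$, which means that
$$\sum_t\psi(\min\{u'_t,\tau\})\ge\sum_t\psi(\min\{u_t,\tau\}).\tag{C.6}$$

**Step 3: bounds on the score.** We claim that
$$x\mathbf 1\{x\le1\}-C\rho_B(x)\le\psi(x)\le\ln(1+x)\qquad\text{on }[-1/2,\tau].\tag{C.7}$$

On $[-1/2,0]$ we have $\psi'\ge1-2x\ge1/(1+x)$. On $[0,1/2]$ we have $0\le\psi'\le1-2x\le1/(1+x)$. On $[1/2,\tau]$ we have $\psi\le\psi(1/2)$. This proves the upper bound and shows that $\psi(1/2)\ge0$.

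For the lower bound, (C.5) gives $|\psi'(x)-1|\le C|x|$ on $[-1/2,1/2]$, so $\psi(x)\ge x-Cx^2$ there. On $[1/2,\tau]$ we have $\psi'\ge-2x$, so $\psi(x)\ge-x^2$. This proves the claim for $x\le4B$, which covers Case 1.

In Case 2, we first check that $a\gtrsim B$. This is clear if $B\le12$. If $B>12$, then $\omega(x)\ge x/3$ on $[1,B/6]$, so the numerator of $a$ is $\gtrsim B^3$. Its denominator is $\lesssim B^2$ by (C.5). For $x\in[B,\tau]$, it follows that
$$\psi(x)\ge\psi(\tau)-\frac1a\int_x^\tau z\,\omega(z)\,dz\ge-\frac{2(36B)^4}{ax}\ge-\frac{CB^3}x .$$
This completes the proof of (C.7).

**Step 4: summation.** If $\psi(\tau)\ge0$, then (C.6) and (C.7) give
$$\sum_t\ln(1+u'_t)\ge\sum_{u_t\le\tau}\psi(u_t).$$
If $\psi(\tau)<0$, we are in Case 1, and $|\psi(\tau)|\le\tau^2\le16B^2$. Discard the positive terms with $u'_t>\tau$ and apply (C.6):
$$\sum_t\ln(1+u'_t)\ge\sum_{u'_t\le\tau}\psi(u'_t)\ge\sum_{u_t\le\tau}\psi(u_t)+G(\tau)|\psi(\tau)|\ge\sum_{u_t\le\tau}\psi(u_t)-32B^2.$$
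In either case, the lower bound in (C.7) gives (C.1). ∎

### C.3 Proof of Lemma C.2

If $B>1$, put $\Gamma=B^2+\sum_{i\ge k}\min\{u_{(i)},B\}^2$. Otherwise put $\Gamma=0$.

When $B>1$, we have $u_{(k-i)}\ge Bi^2$ for all $i\le k-1$. The $k-1$ largest entries then contribute at most $2B^2$ to $\sum_t\rho_B(u_t)$. In all cases, therefore,
$$B^2+\sum_t\rho_B(u_t)\le1+\sum_t\min\{u_t^2,1\}+3\Gamma .$$

Let $S=n\mathbb Eu_1^2$ and $Z_t=C\min\{u_t^2,1\}-u_t\mathbf 1\{u_t\le1\}$, with $C$ as in (C.1). Then $|Z_t|\lesssim\min\{|u_t|,1\}$. Since $\mathbb Eu_t=0$, we also have $\mathbb EZ_t\lesssim\mathbb Eu_t^2$. Hence $\ln\mathbb Ee^{Z_t}\lesssim\mathbb Eu_t^2$. By Markov's inequality, $\sum_tZ_t\lesssim S+\ln(2/\delta)\lesssim L$ with probability at least $1-\delta/2$.

It remains to show that $\mathbb P(\Gamma>L)\le\delta/2$. Write $q=k-1$, and let $e_j$ denote the $j$-th elementary symmetric polynomial. Numbers in $[0,1]$ with sum at least $j$ have $e_j\ge1$. Indeed, summing over ordered tuples of distinct indices, one index at a time, gives $j!\,e_j\ge j(j-1)\cdots1$.

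Suppose that $\Gamma>L$, and let $s=\lfloor\Gamma/B^2\rfloor\ge1$ and $j_s=q+s-1$. Then $B^2>L/(2s)$. The numbers $\min\{u_{(i)}/B,1\}^2$ for $i\ge k$ sum to at least $s-1$. Keeping only the monomials that contain the $q$ largest entries, we obtain
$$e_{j_s}(u_1^2,\dots,u_n^2)\ge B^{2j_s}(q!)^4\ge\Big(\frac L{2s}\Big)^{j_s}(q!)^4 .$$

By independence, $\mathbb Ee_j(u_1^2,\dots,u_n^2)\le S^j/j!\le(eS/j)^j$. Put $\varepsilon=2e\eta/g$. Markov's inequality, a union bound over $s$, and $j_s\ge\max\{s,q\}$ give
$$\mathbb P(\Gamma>L)\le\frac1{(q!)^4}\sum_{s\ge1}\Big(\frac{\varepsilon s}{j_s}\Big)^{j_s}\le\Big(\frac{e^4\varepsilon}{q^5}\Big)^q\sum_{s\ge1}s^q\varepsilon^{s-1}.$$

For $\eta$ small, $\gamma:=\ln(1/\varepsilon)\ge2+\ln g\gtrsim\ln(e+K)$. Let $A=\max\{1,2q/\gamma\}$, so that $A\lesssim q/\lambda$. Since $s\le Ae^{(s-1)/A}$, the last sum is at most $A^q\sum_{s\ge1}e^{-\gamma(s-1)/2}\le2A^q$. Finally, $g\lambda\ge K$, so
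$$\mathbb P(\Gamma>L)\le2\Big(\frac{C\eta}{g\lambda k^4}\Big)^q\le2(C\eta)^q\,\delta\le\frac\delta2$$
for $\eta$ small enough. ∎

### C.4 Proof of Proposition 3.3 (Quadrature Variant)

The odd derivatives of $y\mapsto\ln(1-b+by/\nu)$ are nonnegative. The quadrature therefore underestimates the true log-wealth, and (3.2) gives validity.

For the width, it suffices to prove Lemma C.1 with $u'$ replaced by a finitely supported measure on $[-1/2,\infty)$ of mass $n$ that matches $2k$ moments of $u$. The function $G$ is now real-valued, so a passage from negative to positive may use only one entry of $u$. Thus $d\le2N(\tau)$, and (C.3) gives $a_i\ge B(1+\lfloor i/2\rfloor)^2\ge Bi^2/4$.

The reciprocals of the roots of $R$ now sum to at most $8/B$, which changes only constants. Moreover,
$$\deg R\le2(k-1-\ell)+\max\{\ell-3,0\}\le2k-4.$$
The score of Case 2 therefore always has degree at most $2k$, and Steps 2–4 apply with that score. ∎

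## Appendix D. Deferred Proofs for the Consequences

### D.1 Proof of Corollary 3.2 (Number of Moments)

By Theorem 3.1, the required inequality holds if $K\le1$ and $A$ is large. Conversely, taking $\sigma=\mu$ and $n\to\infty$ shows that it forces $g\lesssim A^2$. Since $g\ge K/\ln(e+K)$, it then forces $K$ to be bounded.

With $D=\ln(1/\delta)$, we have $\ln K=D/(k-1)-4\ln k$, which decreases in $k$. At $k\sim\beta D/\ln D$, this equals $(1/\beta-4+o(1))\ln D$. It tends to $+\infty$ for $\beta<1/4$ and to $-\infty$ for $\beta>1/4$. The same computation gives the last two rows of Table 1. ∎

### D.2 Proof of Theorem 4.1 (Selection)

**Part (a).** With probability at least $1-\delta$, all $|\Pi|$ LCBs are valid. On this event,
$$\mu(\hat\pi)\ge\hat\mu_k(\tilde r^{\hat\pi}_{1:n})\ge\hat\mu_k(\tilde r^{\pi^\star}_{1:n}).$$
Apply Theorem 3.1 to $\pi^\star$.

**Part (b).** Let $N=|\Pi|$. Apply Proposition B.1 with $\sigma=\mu/2$ at level $1/(N-1)\le\delta$, noting that $\ln(N-1)\asymp L$. Rescale $P$ and $Q$, and with them $\mu$ and $z$, so that both supports lie in $[0,1]$.

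Choose an index $I$ uniformly from $\{1,\dots,N\}$. A context $x\in[0,1]^N$ has independent coordinates, with $x^I\sim P$ and $x^i\sim Q$ for $i\ne I$. Action $a\in\{0,1\}$ earns reward $a$. With $\epsilon=1/(100n)$, set
$$\pi_{\rm ref}(1|x)=1-\epsilon,\qquad\pi_i(1|x)=(1-\epsilon)x^i .$$
Then $\tilde r^{\pi_i}=x^i\mathbf 1\{a=1\}$. The optimal policy is $\pi_I$, with $\mu^\star=(1-\epsilon)\mu$ and $0<V^\star\le(1/4+\epsilon)\mu^2\le(\mu^\star)^2$. Every other policy has regret $\gtrsim\mu^\star\sqrt{gL/n}$.

Consider the event that only action $1$ is logged, that $\pi_I$ has moment vector $z$, and that some other policy does too. Its probability is at least
$$0.99\cdot3\delta\cdot\Big(1-\big(1-\tfrac2{N-1}\big)^{N-1}\Big)\ge2.97(1-e^{-2})\,\delta>2\delta .$$
Given this event and the moment table, $I$ is uniform, by symmetry, over the two or more indices with moment vector $z$. The rule therefore errs with conditional probability at least $1/2$. Hence, for some fixed value of $I$, it errs with probability greater than $\delta$. ∎
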